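\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mycor}[mythm]{Corollary}
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[mythm]{Definition}

\newcommand{\introsection}[1]{\vspace{2mm}\noindent{\bf #1.}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\1}{\openone}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ic}{I_{\mathsf c}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Extensive Superadditivity of Coherent Information\\ for Haar-Random Channels with Large Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coherent information of a channel is a lower bound to its quantum capacity. The bound is nearly tight for approximately degradable channels, among them random channels with a very large output. We show that it can fail badly for Haar-random channels whose input dimension is a fixed fraction $t$ of the product of the output and environment dimensions. When the environment is at least as large as the output, we determine the single-use coherent information of such a channel, with high probability, up to an additive constant (up to a doubly logarithmic term if $t=\frac12$). We then let the output have dimension $b$ and the environment dimension about $b^\kappa$. For every $\kappa>1$ there is an interval of values of $t$ in which, with high probability, the single-use coherent information stays bounded as $b\to\infty$, whereas a fixed number of uses of the same channel has coherent information of order $\log b$. This happens for every $t\in(0,\frac12)$ with a suitable $\kappa$, and for $\sqrt2<\kappa<2$ there is such an interval for two uses. The same separation holds for the one-way distillable entanglement of the Choi states.
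\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The \emph{quantum capacity} $Q(\Phi)$ of a channel $\Phi$ is its coherent information per use, optimized jointly over arbitrarily many uses~\cite{lloyd,shor,devetak}. Optimizing over a single use gives a lower bound $Q^{(1)}(\Phi)$. For most channels this is the only expression that one can hope to evaluate, so it matters how much it misses.

For degradable channels it misses nothing~\cite{DS05}. Sutter, Scholz, Winter and Renner~\cite{SSWR} made this statement robust: for an $\varepsilon$-degradable channel with environment $E$, the gap $Q-Q^{(1)}$ is at most $\frac32\varepsilon\log|E|$ plus a dimension-independent term that vanishes with $\varepsilon$. They applied their bound to a family of random channels whose output is much larger than the input and the environment~\cite[Sec.~V\,C]{SSWR}. More recently, the gap was shown to vanish at sufficiently low noise~\cite{lownoise,maofang}.

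In general the gap is positive~\cite{DSS98,SY08}, and no fixed number of uses suffices to detect a positive capacity~\cite{cubitt15}. The gap can even be \emph{extensive}, meaning proportional to the logarithm of the dimension~\cite{SS09}. The examples behind the last two statements are designed for the purpose. Superadditivity has also been observed when a specific simple channel is paired with a generic one~\cite{platypus}, and it occurs on open sets of channels~\cite{das}. For a channel that is itself drawn at random, it is known that the channel or its complement almost surely has positive coherent information if their output dimensions differ~\cite{singhdatta}. Random channels are also the classical source of counterexamples to the additivity of minimum output entropies~\cite{HW08,hastings,ASW11,BCN16}. In those works, however, a channel is paired with its complex conjugate, and for the von Neumann entropy the violation obtained is below one bit. All of this is consistent with the view that $Q^{(1)}$ describes a typical high-dimensional channel correctly to leading order.

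In this article we show that this view is wrong. We consider the channel defined by a Haar-random isometry $A\to B\otimes E$, in the regime where the ratio $t=|A|/(|B||E|)$ is fixed. For example, let $|B|=d^3$, $|E|=d^5$ and $|A|=\lfloor\frac25d^8\rfloor$. Then there is an absolute constant $C$ such that, with overwhelming probability as $d\to\infty$,
\begin{equation}\label{eq:example}
Q^{(1)}(\Phi)\le C\qquad\text{and}\qquad Q^{(1)}(\Phi\otimes\Phi)\ge\frac7{25}\log d-C\,.
\end{equation}
More generally, for $|E|\approx|B|^\kappa$ with $\kappa>1$ we locate the value of $t$ at which $Q^{(1)}$ becomes extensive, and we show that the capacity is extensive already at strictly smaller values.

The mechanism is simple. The projector onto the input space is a linear combination of the identity and a scrambling operator. In effect, the sender may prepare any state of $B\otimes E$, which then passes untouched with weight $t$ and is scrambled with weight $1-t$. In a single use, scrambling hands the message to the larger system $E$. A second use can carry entanglement that allows the receiver to decode in spite of the scrambling. The message is then lost only when both uses are scrambled.

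The idea that one channel delivers the entanglement needed to undo another is taken from the rocket channels of Smith and Smolin~\cite{SS09}, and decoding a scrambler with the help of entanglement goes back to Hayden and Preskill~\cite{HP07}. What is new here is that one unstructured channel plays both roles, and that no single-use input can imitate the effect, however well it is adapted to the channel.

\introsection{Structure}
Section~\ref{sec:prelim} fixes notation and recalls two standard tools. Section~\ref{sec:main} states the main theorem and proves the upper bound for a single use. Section~\ref{sec:lower} gives a lower bound for several uses in terms of minimal cuts and completes the proof. Section~\ref{sec:appl} contains examples and an application to entanglement distillation, and Section~\ref{sec:disc} lists what remains open. Two auxiliary lemmas are proved in Appendices~\ref{app:scr} and~\ref{app:sup}.

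\section{Preliminaries}\label{sec:prelim}

\introsection{Notation}
Logarithms are to base $2$, and $[m]:=\{1,\dots,m\}$. All systems are finite-dimensional, and $|X|$ is the dimension of the system $X$. We write $H(X)$ for the von Neumann entropy of its state. For indexed systems and a set $S$ of indices, $X_S:=\bigotimes_{i\in S}X_i$. The Schatten norms are denoted by $\norm{\cdot}_p$ and the operator norm by $\norm{\cdot}$. The Ky Fan norm $\norm{\cdot}_{(\ell)}$ is the sum of the $\ell$ largest singular values, padded with zeros if necessary. It satisfies $\norm{M}_{(\ell)}\le\sqrt\ell\norm{M}_2$. The operator $F_X$ swaps two copies of $X$.

For an operator $M$ on $B\otimes E$ with entries $M_{xe,x'e'}$, the \emph{partial transpose} $M^\Gamma$ is the matrix with the same entries, row index $(x,e')$ and column index $(x',e)$. The \emph{realignment} $M^\sharp$ has row index $(x,x')$ and column index $(e,e')$. The letter $C$ denotes constants whose value may change from line to line.

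\introsection{Quantum channels and their capacity}
By Stinespring's theorem, every channel is given by a subspace $A\subseteq B\otimes E$ through $\Phi(\rho)=\tr_E\rho$, where $\rho$ is a state supported on $A$. The complementary channel is $\Phi^{\mathsf c}(\rho)=\tr_B\rho$. We set
\begin{equation*}
\Ic(\rho,\Phi):=H(B)_\rho-H(E)_\rho\qquad\text{and}\qquad Q^{(1)}(\Phi):=\max_\rho\Ic(\rho,\Phi)\,.
\end{equation*}
The quantum capacity is~\cite{lloyd,shor,devetak}
\begin{equation}\label{eq:LSD}
Q(\Phi)=\sup_{m\ge1}\frac1mQ^{(1)}(\Phi^{\otimes m})\le\log|B|\,.
\end{equation}
If $R$ purifies the input, then $\Ic=H(B)-H(RB)$ and hence $|\Ic|\le\log|R|$. The standard upper and lower bounds on the entropy of a mixture give, for a probability vector $w$,
\begin{equation}\label{eq:mixture}
\Ic\Bigl(\sum_zw_z\rho_z,\Phi\Bigr)\le\sum_zw_z\Ic(\rho_z,\Phi)+H(w)\le\log\sum_z2^{\Ic(\rho_z,\Phi)}\,.
\end{equation}

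\introsection{Random unitaries}
We use concentration of measure together with nets, as is customary in the study of random subspaces~\cite{HLW06,ASbook}.

\begin{mylem}[{\cite{meckes}}]\label{lem:conc}
There is an absolute constant $c>0$ with the following property. If $U$ is Haar-distributed on the unitary group of $\mathbb C^n$ and $f$ is a real function that is $L$-Lipschitz with respect to $\norm{\cdot}_2$, then for all $s>0$
\begin{equation*}
\Pr\bigl[f(U)\ge\Ex f(U)+s\bigr]\le\exp(-cns^2/L^2)\,.
\end{equation*}
\end{mylem}

For a fixed projector $P_0$ the map $U\mapsto UP_0U^\dagger$ is $2$-Lipschitz. The lemma therefore applies, with a smaller $c$, to Lipschitz functions of a Haar-random projector. We also recall that the unit ball of any norm on $\mathbb C^N$ contains a $\frac14$-net with at most $9^{2N}$ points. For a sesquilinear map into a normed space, the supremum of its norm over two unit balls is at most twice the maximum over two such nets.

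The second tool is the twirl over local unitaries.

\begin{mylem}\label{lem:twirl}
Let $|B|=b\ge2$ and $|E|=k\ge2$, and let $M$ be an operator on $(B\otimes E)^{\otimes2}$. The average of $M$ under conjugation by $(U_B\otimes U_E)^{\otimes2}$, with independent Haar unitaries $U_B$ and $U_E$, equals $\sum_{X\subseteq\{B,E\}}c_XF_X$ with
\begin{equation*}
|c_X|\le\frac2{b^2k^2}\sum_{Y\subseteq\{B,E\}}\frac{|\tr[MF_Y]|}{\dim(X\triangle Y)}\,.
\end{equation*}
Here $\triangle$ is the symmetric difference, $F_\emptyset=\1$ and $\dim\emptyset=1$.
\end{mylem}
\begin{proof}
By Schur--Weyl duality the average is the orthogonal projection onto the span of the four operators $F_X$. Their Gram matrix is the tensor product of the matrices $\left(\begin{smallmatrix}d^2&d\\d&d^2\end{smallmatrix}\right)$ for $d=b$ and $d=k$. The inverse of each factor is $\frac1{d^2-1}\left(\begin{smallmatrix}1&-1/d\\-1/d&1\end{smallmatrix}\right)$, and $(b^2-1)(k^2-1)\ge b^2k^2/2$.
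\end{proof}

\section{Random channels with large input}\label{sec:main}

In this section we state the main result, Theorem~\ref{thm:main}, and derive the extensive gap from it (Corollary~\ref{cor:gap}). We then prove the upper bound in claim~\eqref{it:one} of the theorem. The lower bounds are the subject of Section~\ref{sec:lower}.

\begin{mydef}[Haar-random channel]
Let $|B|=b$ and $|E|=k$. The \emph{Haar-random channel with dimensions $(a,b,k)$} is the channel given by a uniformly random subspace $A\subseteq B\otimes E$ of dimension $a$. We denote the projector onto $A$ by $P$ and write
\begin{equation*}
t:=\frac a{bk}\,,\qquad\beta:=\log b\,,\qquad\delta:=\log\frac kb\,.
\end{equation*}
\end{mydef}

Throughout we assume $2\le b\le k$, so that $\delta\ge0$ is the number of qubits by which the environment exceeds the output.

\begin{mythm}[Coherent information of Haar-random channels]\label{thm:main}
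For every $t_0\in(0,\frac12)$ and every integer $m\ge2$ there is a constant $C$ such that the following holds. Let $\Phi$ be the Haar-random channel with dimensions $(a,b,k)$, where $2\le b\le k$ and $t\in[t_0,1-t_0]$, and let
\begin{equation*}
q:=\max\bigl\{0,\;t\beta-(1-t)\min\{\beta,\delta\}\bigr\}\,.
\end{equation*}
Then, with probability at least $1-2e^{-k}$,
\begin{enumerate}[(i)]
\item $q-C\le Q^{(1)}(\Phi)\le q+C+\log(\beta+2)$, and the last term can be omitted if $|t-\frac12|\ge t_0$;\label{it:one}
\item $Q^{(1)}(\Phi^{\otimes m})\ge\bigl(1-2(1-t)^m\bigr)\bigl(\beta-(m-1)\delta\bigr)-C$, provided that $(m-1)\delta\le\beta$;\label{it:chain}
\item $Q^{(1)}(\Phi^{\otimes m})\ge\bigl(2t-1+2(1-t)t^{m-1}\bigr)\beta-C$, provided that $\delta\le(m-2)\beta$.\label{it:star}
\end{enumerate}
\end{mythm}

If $k\approx b^\kappa$ with $\kappa>1$, claim~\eqref{it:one} says that $Q^{(1)}$ is extensive exactly when $t$ exceeds
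\begin{equation*}
t_*(\kappa):=\min\Bigl\{1-\frac1\kappa,\frac12\Bigr\}\,.
\end{equation*}
The other two claims show that this is never the threshold for the capacity.

\begin{mycor}[Extensive superadditivity]\label{cor:gap}
For every $\kappa>1$ there is a number $t_-(\kappa)\in(0,t_*(\kappa))$ with the following property. Fix $\tau$ with $t_-(\kappa)<\tau\le t_*(\kappa)$ and $\tau\ne\frac12$. Let $\Phi$ be the Haar-random channel with $k=\lceil b^\kappa\rceil$ and $a=\lfloor\tau bk\rfloor$. Then there are constants $c,C>0$, depending only on $\kappa$ and $\tau$, such that for all sufficiently large $b$, with probability at least $1-2e^{-k}$,
\begin{equation*}
Q^{(1)}(\Phi)\le C\qquad\text{and}\qquad Q(\Phi)\ge c\log b\,.
\end{equation*}
The rate $c\log b$ is attained by the coherent information of a number of uses that depends only on $\kappa$.
\end{mycor}
\begin{proof}
We have $|t-\tau|\le b^{-2}$ and $|\delta-(\kappa-1)\beta|\le1$. Rounding therefore changes the bounds of Theorem~\ref{thm:main} by constants only. Since $\tau\le t_*(\kappa)$ and $\tau\ne\frac12$, claim~\eqref{it:one} gives $Q^{(1)}(\Phi)\le C$.

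For $\kappa<2$, choose $m=\lceil1/(\kappa-1)\rceil\ge2$ and $t_-=1-2^{-1/m}$. Since $\kappa^m>1+m(\kappa-1)\ge2$, we have $t_-<1-1/\kappa=t_*$. Since $(m-1)(\kappa-1)<1$, claim~\eqref{it:chain} applies for large $b$, and its right-hand side grows linearly in $\beta$ whenever $\tau>t_-$.

For $\kappa\ge2$, choose $m=\lceil\kappa\rceil+1$, so that $k\le b^{m-1}$ and claim~\eqref{it:star} applies. The coefficient of $\beta$ in that claim is positive at $t=\frac12$, and hence on some interval $(t_-,\frac12]$. In both cases the assertion follows from~\eqref{eq:LSD}.
\end{proof}

Every $\tau\in(0,\frac12)$ is covered by the corollary, with $\kappa=1/(1-\tau)$. By~\eqref{eq:LSD}, the order $\log b$ of the gap is the largest possible.

The upper bound on $Q^{(1)}$ has to hold for inputs that are chosen with full knowledge of the subspace. It rests on the following lemma. An input that is spread over $\ell$ dimensions can put weight only about $t$ on a subspace of $E$ whose dimension is much smaller than both $b\ell$ and $k$.

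\begin{mylem}\label{lem:uniform}
There is an absolute constant $C$ such that the following holds with probability at least $1-e^{-k}$. For every $\ell\in[2b]$, every state $\rho$ supported on $A$ with $\norm\rho\le1/\ell$, and every projector $\Pi$ on $E$ of rank $r$,
\begin{equation}\label{eq:uniform}
\tr[\rho_E\Pi]\le t+C\sqrt{\frac r{\min\{b\ell,k\}}}\,.
\end{equation}
\end{mylem}
\begin{proof}
Fix $r\in[k]$ and $\ell\in[2b]$. For $k\times r$ matrices $X$ and $Y$ of operator norm at most one, let
\begin{equation*}
D(X,Y):=(\1_B\otimes X)^\dagger(P-t\1)(\1_B\otimes Y)\qquad\text{and}\qquad g(X,Y):=\frac1\ell\norm{D(X,Y)}_{(\ell)}\,.
\end{equation*}
Write $\Pi=XX^\dagger$ with an isometry $X$. The operators $P(\1\otimes\Pi)P$ and $(\1\otimes X)^\dagger P(\1\otimes X)=t\1+D(X,X)$ have the same nonzero eigenvalues. Since $\rho=P\rho P$ and $\norm\rho\le1/\ell$,
\begin{equation}\label{eq:kyfan}
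\tr[\rho_E\Pi]\le\frac1\ell\norm{P(\1\otimes\Pi)P}_{(\ell)}\le t+g(X,X)\,.
\end{equation}
It remains to bound $g$ uniformly.

First fix $X$ and $Y$. For vectors $u,v$ in the unit ball of $\mathbb C^{br}$, the number $\langle u|D(X,Y)|v\rangle$ is a $1$-Lipschitz function of $P$. It has mean zero because $\Ex P=t\1$. By Lemma~\ref{lem:conc}, applied to its real and imaginary parts, it is subgaussian with variance parameter $C/(bk)$. Taking the maximum over two nets with $9^{2br}$ points each gives
\begin{equation*}
\Ex\,g(X,Y)\le\Ex\norm{D(X,Y)}\le C\sqrt{\frac{br}{bk}}=C\sqrt{\frac rk}\,.
\end{equation*}
Moreover $g(X,Y)$ is an $\ell^{-1/2}$-Lipschitz function of $P$. By Lemma~\ref{lem:conc}, it exceeds its mean by $C_1\sqrt{r/(b\ell)}$ with probability at most $\exp(-cC_1^2kr)$.

Now let $X$ and $Y$ range over a $\frac14$-net of the operator norm ball, which gives at most $9^{4kr}$ pairs. For a sufficiently large absolute constant $C_1$, the union bound shows that
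\begin{equation*}
\sup_{X,Y}g(X,Y)\le2C\sqrt{\frac rk}+2C_1\sqrt{\frac r{b\ell}}
\end{equation*}
except with probability $e^{-3kr}$. The sum of these probabilities over $r$ and $\ell$ is at most $4be^{-3k}\le e^{-k}$. Together with~\eqref{eq:kyfan} this proves the assertion.
\end{proof}

The next lemma converts~\eqref{eq:uniform} into a bound for inputs with a nearly flat spectrum. Let $z_*:=\lceil\beta\rceil$ and
\begin{equation*}
f(z):=t\min\{z,\beta\}-(1-t)\min\{z,\delta\}\,.
\end{equation*}

\begin{mylem}\label{lem:flat}
Suppose that the conclusion of Lemma~\ref{lem:uniform} holds. Let $z\in\{0,\dots,z_*\}$ and let $\rho$ be a state supported on $A$ with $\norm\rho\le2^{-z}$. If $z<z_*$, assume also that $\rho$ has rank at most $2^{z+1}$. Then $\Ic(\rho,\Phi)\le f(z)+C$ for an absolute constant $C$.
\end{mylem}
\begin{proof}
Let $\rho_E=\sum_j\mu_j\proj j$ be a spectral decomposition with $\mu_j>0$, and put $h_j:=-\log\mu_j\ge0$. Thus $H(E)=\sum_j\mu_jh_j$. With $\gamma(x):=\min\{z,\beta-x\}$, we claim that
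\begin{equation}\label{eq:spectrum}
\Ic(\rho,\Phi)\le2+\sum_j\mu_j\gamma(h_j)\,.
\end{equation}
If $z=z_*$, then $\gamma(h_j)=\beta-h_j$, and~\eqref{eq:spectrum} follows from $H(B)\le\beta$.

If $z<z_*$, write $\rho_B=\sum_j\mu_j\rho_j$ with $\rho_j:=\langle j|\rho|j\rangle/\mu_j$. The projector $\Pi_j$ onto the support of $\rho_j$ has rank at most $2^{z+1}$. Hence
\begin{equation*}
\sigma:=\frac{\1_B}b+2^{-z-1}\sum_j\mu_j\Pi_j
\end{equation*}
has trace at most $2$. For each $j$ we have $\sigma\ge\1_B/b+2^{-z-1}\mu_j\Pi_j$, so operator monotonicity of the logarithm gives $-\tr[\rho_j\log\sigma]\le\min\{\beta,z+1+h_j\}$. By positivity of the relative entropy,
\begin{equation*}
H(B)\le\log\tr\sigma-\tr[\rho_B\log\sigma]\le2+\sum_j\mu_j\min\{\beta,z+h_j\}\,.
\end{equation*}
Subtracting $H(E)$ proves~\eqref{eq:spectrum}.

Let $G(x):=\sum_{j:h_j\le x}\mu_j$ and $x_0:=\beta+\min\{z,\delta\}$, so that $2^{x_0}=\min\{b2^z,k\}$. At most $2^x$ indices $j$ satisfy $h_j\le x$. Applying~\eqref{eq:uniform} with $\ell=2^z\le2b$ therefore gives $G(x)\le t+C2^{(x-x_0)/2}$. Since $0\le-\gamma'\le1$,
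\begin{align*}
\sum_j\mu_j\gamma(h_j)&\le\gamma(x_0)+\int_0^{x_0}\bigl(-\gamma'(x)\bigr)G(x)\,dx\\
&\le\gamma(x_0)+t\bigl(\gamma(0)-\gamma(x_0)\bigr)+\frac{2C}{\ln2}\,.
\end{align*}
Finally $\gamma(0)=\min\{z,\beta\}$ and $\gamma(x_0)=-\min\{z,\delta\}$, so the first two terms add up to $f(z)$.
\end{proof}

\begin{proof}[Proof of the upper bound in claim~\eqref{it:one} of Theorem~\ref{thm:main}]
Assume the conclusion of Lemma~\ref{lem:uniform}. Let $\rho$ be any input, with eigenvalues $\lambda_1\ge\dots\ge\lambda_a$ and $\lambda_{a+1}:=0$. Let $\pi_\ell$ be the maximally mixed state on the span of the first $\ell$ eigenvectors. Then
\begin{equation*}
\rho=\sum_{\ell=1}^a\ell(\lambda_\ell-\lambda_{\ell+1})\pi_\ell
\end{equation*}
is a convex combination. For $z<z_*$ collect the terms with $2^z\le\ell<2^{z+1}$, and for $z=z_*$ those with $\ell\ge2^{z_*}$. This writes $\rho$ as a mixture of states $\rho_z$ that satisfy the hypotheses of Lemma~\ref{lem:flat}. By~\eqref{eq:mixture},
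\begin{equation*}
\Ic(\rho,\Phi)\le C+\log\sum_{z=0}^{z_*}2^{f(z)}\,.
\end{equation*}
On $[0,\beta]$ the function $f$ is convex and has at most two linear pieces, with slopes $2t-1$ and $t$. Its maximum there is $\max\{f(0),f(\beta)\}=q$, and $f(z_*)\le f(\beta)$. The sum is therefore at most $(\beta+2)2^q$. If $|t-\frac12|\ge t_0$, both slopes have modulus at least $t_0$. The sum then consists of two geometric progressions and one further term, and it is at most $C2^q$.
\end{proof}

\section{Lower bounds via minimal cuts}\label{sec:lower}

We now construct good inputs for several uses. Randomness of the subspace enters only through two inequalities for the projector $P$. As a result, it makes no difference whether the channels that are used together are identical or not.

\begin{mydef}[$K$-scrambling]\label{def:scr}
A projector $P$ of rank $tbk$ on $B\otimes E$ is \emph{$K$-scrambling} if
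\begin{equation*}
\norm{(P-t\1)^\sharp}_4^4\le Kk^2\qquad\text{and}\qquad\norm{(P-t\1)^\Gamma}_4^4\le Kbk\,.
\end{equation*}
\end{mydef}

\begin{mylem}\label{lem:scr}
There is an absolute constant $K$ such that, for $2\le b\le k$, a Haar-random projector of any rank is $K$-scrambling with probability at least $1-e^{-k}$.
\end{mylem}

The proof is a fourth-moment computation and is given in Appendix~\ref{app:scr}.

Consider $m$ pairs of systems $X_i:=B_i\otimes E_i$ and a reference system $R$. We call a unit vector $\psi\in R\otimes X_{[m]}$ \emph{flat} if its reduced state on every collection of the $2m+1$ systems $R,B_1,E_1,\dots,B_m,E_m$ is proportional to a projector. The vector need not lie in the input space. For $S\subseteq[m]$ put $\bar S:=[m]\setminus S$ and
\begin{equation}\label{eq:Delta}
\Delta(S):=\min_{U\subseteq\bar S}\bigl\{H(B_SX_U)_\psi+|U|\delta\bigr\}-\min_{U\subseteq\bar S}\bigl\{H(RB_SX_U)_\psi+|U|\delta\bigr\}\,.
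\end{equation}
One should think of $S$ as the set of uses that pass untouched. The receiver holds $B_S$, and he can claim the entire input $X_i$ of a scrambled use at the price $\delta$. The two minima are minimal cuts of the kind that govern entropies in random tensor networks~\cite{RTN}.

\begin{myprop}\label{prop:cut}
Let $2\le b\le k$ and $t\in[t_0,1-t_0]$. Let $\Phi_1,\dots,\Phi_m$ be the channels given by $K$-scrambling projectors $P_1,\dots,P_m$ of rank $tbk$. For every flat vector $\psi$ with $|R|\le b$,
\begin{equation*}
Q^{(1)}(\Phi_1\otimes\dots\otimes\Phi_m)\ge\sum_{S\subseteq[m]}t^{|S|}(1-t)^{m-|S|}\Delta(S)-C\,,
\end{equation*}
where $C$ depends only on $m$, $t_0$ and $K$.
\end{myprop}

The different sets $S$ will occur in superposition, and nobody is told which of them has occurred. In general, the entanglement of a superposition is not close to the average over its terms~\cite{LPS06}. The following lemma, proved in Appendix~\ref{app:sup}, shows that bounds on ranks and on purities can nevertheless be averaged.

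\begin{mylem}\label{lem:sup}
Let $\phi=\phi_1+\dots+\phi_N$ be a sum of vectors in $X\otimes Y$. Suppose that a probability vector $w$ and a number $\eta\le\frac12$ satisfy
\begin{equation}\label{eq:eta}
\Bigl|\,\bigl\lVert\textstyle\sum_{s\in J}\phi_s\bigr\rVert^2-\sum_{s\in J}w_s\Bigr|\le\eta\qquad\text{for all }J\subseteq[N]\,.
\end{equation}
Let $\omega_s:=\tr_Y\proj{\phi_s}$, let $H(X)$ refer to the state $\phi/\norm\phi$, and let $h_1,\dots,h_N\le L$ with $L\ge0$. There is a constant $C_N$, depending only on $N$, such that
\begin{enumerate}[(a)]
\item if $\operatorname{rank}\omega_s\le2^{h_s}$ and $h_s\ge0$ for all $s$, then $H(X)\le\sum_sw_sh_s+4\eta L+C_N$;\label{it:rank}
\item if $\tr[\omega_s^2]\le2^{-h_s}$ for all $s$, then $H(X)\ge\sum_sw_sh_s-4\eta L-C_N$.\label{it:purity}
\end{enumerate}
\end{mylem}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Constants in this proof depend on $m$, $t_0$ and $K$. Define
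\begin{equation*}
W_i:=\frac{P_i-t\1}{\sqrt{t(1-t)}}\,.
\end{equation*}
This operator is Hermitian and traceless, $\norm{W_i}\le C$, and
\begin{equation}\label{eq:W}
\frac{P_i}{\sqrt t}=\sqrt t\,\1+\sqrt{1-t}\,W_i\,,\qquad W_i^2=\1+\frac{1-2t}{\sqrt{t(1-t)}}W_i\,.
\end{equation}
For $J\subseteq[m]$ we write $W_J:=\bigotimes_{i\in J}W_i$.

Let $\tilde\psi$ be obtained from $\psi$ by applying independent Haar unitaries to the $2m$ systems $B_i$ and $E_i$. All expectations below refer to these unitaries, while the projectors are fixed. Our unnormalized input is
\begin{equation}\label{eq:input}
\phi:=t^{-m/2}(P_1\otimes\dots\otimes P_m)\tilde\psi=\sum_{S\subseteq[m]}\sqrt{w_S}\,\psi_S\,,
\end{equation}
where $w_S:=t^{|S|}(1-t)^{m-|S|}$ and $\psi_S:=W_{\bar S}\tilde\psi$. The reduced state of $\tilde\psi$ on $X_{[m]}$ is maximally mixed on average, so
\begin{equation}\label{eq:average}
\Ex\tr_R\proj\phi=\bigotimes_{i=1}^m\frac{P_i}{tbk}\qquad\text{and in particular}\qquad\Ex\norm\phi^2=1\,.
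\end{equation}
Let $u_S$ and $v_S$ be the first and the second minimum in~\eqref{eq:Delta}, each increased by $|\bar S|\beta$. Then $\Delta(S)=u_S-v_S$. The choice $U=\emptyset$ shows that $u_S\le m\beta$ and $0\le v_S\le L:=(m+1)\beta$. We prove three properties of the vectors $\psi_S$ and then combine them.

\emph{Near orthonormality.}
For $M=W_i\otimes W_i$ we have
\begin{gather*}
\tr M=0\,,\qquad\tr[MF_{BE}]=\tr[W_i^2]=bk\,,\\
\tr[MF_B]=\norm{\tr_EW_i}_2^2\le Cbk^2\,,\qquad\tr[MF_E]=\norm{\tr_BW_i}_2^2\le Cb^2k\,.
\end{gather*}
By Lemma~\ref{lem:twirl} and $b\le k$, the twirl of $M$ has operator norm at most $C/b$. The unitaries on different pairs are independent, so for nonempty $J$
\begin{equation*}
\Ex\,\langle\tilde\psi|W_J|\tilde\psi\rangle^2\le(C/b)^{|J|}\,.
\end{equation*}
By the second identity in~\eqref{eq:W}, every entry of the Gram matrix of the vectors $\psi_S$ differs from the corresponding entry of the identity matrix by a linear combination, with bounded coefficients, of terms $\langle\tilde\psi|W_J|\tilde\psi\rangle$ with $J\ne\emptyset$. Let $\eta$ be the smallest number for which the decomposition~\eqref{eq:input} satisfies~\eqref{eq:eta}. We conclude that
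\begin{equation}\label{eq:Eeta}
\Ex\,\eta\le Cb^{-1/2}\,.
\end{equation}

\emph{Ranks.}
Let $U\subseteq\bar S$. Each operator $W_i$ with $i\in\bar S$ acts entirely inside or entirely outside of $RB_SX_U$. The Schmidt rank of $\psi_S$ between $RB_SX_U$ and the rest is therefore at most that of $\psi$, which is $2^{H(RB_SX_U)_\psi}$ by flatness. Removing $E_U$ from this side and adding $B_{\bar S\setminus U}$ multiplies the rank by at most $k^{|U|}b^{|\bar S\setminus U|}=2^{|U|\delta+|\bar S|\beta}$. Minimizing over $U$ gives
\begin{equation}\label{eq:rank}
\operatorname{rank}\tr_{E_{[m]}}\proj{\psi_S}\le2^{v_S}\,.
\end{equation}

\emph{Purities.}
Let $p_S:=\langle\psi_S^{\otimes2}|F_{B_{[m]}}|\psi_S^{\otimes2}\rangle$ be the purity of the reduced operator of $\psi_S$ on $B_{[m]}$. Then
\begin{equation}\label{eq:replica}
\Ex\,p_S=\Bigl\langle\psi^{\otimes2}\Big|F_{B_S}\otimes\bigotimes_{i\in\bar S}\overline M_i\Big|\psi^{\otimes2}\Bigr\rangle\,,
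\end{equation}
where $\overline M_i$ is the twirl of $M_i:=W_i^{\otimes2}F_BW_i^{\otimes2}$. Contracting indices and using Definition~\ref{def:scr}, we find
\begin{align*}
\tr M_i&=\norm{\tr_EW_i^2}_2^2\le Cbk^2\,,&\tr[M_iF_B]&=\lVert W_i^\sharp\rVert_4^4\le Ck^2\,,\\
\tr[M_iF_{BE}]&=\norm{\tr_BW_i^2}_2^2\le Cb^2k\,,&\tr[M_iF_E]&=\norm{W_i^\Gamma}_4^4\le Cbk\,.
\end{align*}
Lemma~\ref{lem:twirl} now bounds the coefficients of $\overline M_i$ by
\begin{equation*}
|c_\emptyset|\le\frac Cb\,,\qquad|c_B|\le\frac C{b^2}\,,\qquad|c_E|\le\frac C{bk}\,,\qquad|c_{BE}|\le\frac Ck\,.
\end{equation*}
Expand the product in~\eqref{eq:replica}. By flatness, the swap of a collection $Z$ of systems contributes $2^{-H(Z)_\psi}$. Removing $B_i$ from $Z$ changes this number by a factor of at most $b$, and removing $E_i$ changes it by a factor of at most $k$. A term that contains $c_B$ or $c_E$ at position $i$ therefore obeys the same bound as the term that contains $c_\emptyset$ there. It follows that
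\begin{equation}\label{eq:purity}
\Ex\,p_S\le C\sum_{U\subseteq\bar S}k^{-|U|}b^{-|\bar S\setminus U|}\,2^{-H(B_SX_U)_\psi}\le C2^{-u_S}\,.
\end{equation}
Put $h_S:=-\log(p_S+b^{-m})$. Then $h_S\le L$ and $p_S\le2^{-h_S}$. Since $b^{-m}\le2^{-u_S}$, inequality~\eqref{eq:purity} and Jensen's inequality give
\begin{equation}\label{eq:Eh}
\Ex\,h_S\ge u_S-C\,.
\end{equation}

\emph{Conclusion.}
Let $I:=H(B_{[m]})-H(RB_{[m]})$ be evaluated on $\phi/\norm\phi$, and let $I:=0$ if $\phi=0$. This is the coherent information of an input to $\Phi_1\otimes\dots\otimes\Phi_m$, and $|I|\le\beta$. We claim that
\begin{equation}\label{eq:pointwise}
\norm\phi^2I\ge\sum_Sw_S(h_S-v_S)-9\eta L-C\,.
\end{equation}
If $\eta\le\frac12$, we apply part~\eqref{it:purity} of Lemma~\ref{lem:sup} to $B_{[m]}$ and part~\eqref{it:rank}, with~\eqref{eq:rank}, to $RB_{[m]}$. This bounds $I$ from below with the error term $8\eta L+C$. Multiplying by $\norm\phi^2$ costs at most a further $\eta\beta$. If $\eta>\frac12$, the left-hand side of~\eqref{eq:pointwise} is at least $-(1+\eta)\beta\ge-3\eta L$, and the right-hand side is at most $L-9\eta L\le-7\eta L$. So~\eqref{eq:pointwise} always holds.

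We take expectations and use~\eqref{eq:Eeta} and~\eqref{eq:Eh}. Since $b^{-1/2}L$ is bounded,
\begin{equation}\label{eq:weighted}
\Ex\bigl[\norm\phi^2I\bigr]\ge\sum_Sw_S\Delta(S)-C\,.
\end{equation}
By~\eqref{eq:average}, the left-hand side is a weighted average of coherent informations. It is therefore at most $Q^{(1)}(\Phi_1\otimes\dots\otimes\Phi_m)$.
\end{proof}

It remains to choose $\psi$. A \emph{link of size $s$} between two systems is a maximally entangled state of Schmidt rank $2^s$ with one half stored in each of them. A tensor product of links fits into the given systems if the sizes stored in each system add up to at most the logarithm of its dimension. Such a vector is flat. The entropy of a collection of systems is the total size of the links that it \emph{cuts}, meaning those with exactly one end in the collection.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
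Assume that $P$ is $K$-scrambling, with $K$ as in Lemma~\ref{lem:scr}. This event and that of Lemma~\ref{lem:uniform} hold together with probability at least $1-2e^{-k}$. We apply Proposition~\ref{prop:cut} with all $P_i$ equal to $P$.

Each vector below consists of at most $m$ links. Replacing $2^s$ by $\lfloor2^s\rfloor$ changes $\Delta(S)$ by at most $2m$, so we may treat the sizes as real numbers. By subadditivity, every $S$ satisfies
\begin{equation}\label{eq:trivial}
\Delta(S)\ge-H(R)_\psi\,.
\end{equation}

We start with claim~\eqref{it:one}. Take a single use and one link of size $\beta$ between $R$ and $B_1$. Then $\Delta(\{1\})=\beta$ and $\Delta(\emptyset)=-\min\{\beta,\delta\}$. Together with $Q^{(1)}\ge0$ this gives $Q^{(1)}(\Phi)\ge q-C$.

We next prove claim~\eqref{it:chain}, for which we arrange the uses in a chain. Let $z:=\beta-(m-1)\delta\ge0$. Link $0$ joins $R$ to $B_1$ and has size $z$. For $1\le i\le m-1$, link $i$ joins $E_i$ to $B_{i+1}$ and has size $z+i\delta\le\beta$.

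Let $S\ne\emptyset$ and $j:=\min S$. The links $0,\dots,j-1$ have their ends in $R$, $X_{[j-1]}$ and $B_j$, and no other link touches these systems. Each minimum in~\eqref{eq:Delta} therefore splits into two parts. The first part is a minimum over $U\cap[j-1]$ that involves only these links, and the second part is the same for both minima. We compare the first parts.
\begin{itemize}
\item When $R$ is included, the choice $U\supseteq[j-1]$ cuts none of these links and costs $(j-1)\delta$.
\item When $R$ is not included, let $U$ be arbitrary and let $i$ be the largest element of $\{0,\dots,j-1\}$ that is not in $U$. Then link $i$ is cut, and $i+1,\dots,j-1$ belong to $U$. The cost is at least $(z+i\delta)+(j-1-i)\delta=z+(j-1)\delta$.
\end{itemize}
Hence $\Delta(S)\ge z$ for all $S\ne\emptyset$. The empty set has weight $(1-t)^m$ and satisfies $\Delta(\emptyset)\ge-z$ by~\eqref{eq:trivial}. This proves claim~\eqref{it:chain}.

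We finally prove claim~\eqref{it:star}, for which we arrange the uses in a star. Join $R$ to $B_1$ by a link of size $\beta$. Join $E_1$ to each of $B_2,\dots,B_m$ by a link of size $(\beta+\delta)/(m-1)\le\beta$. The sizes stored in $E_1$ add up to $\beta+\delta=\log k$.

If $1\in S$, the link at $R$ is always cut in the first minimum and never in the second, so $\Delta(S)=\beta$. If $S=\{2,\dots,m\}$, both choices of $U$ give $\beta+\delta$ in the first minimum, and $U=\{1\}$ gives $\delta$ in the second, so $\Delta(S)\ge\beta$. These sets have total weight $t+(1-t)t^{m-1}$. All other sets satisfy $\Delta(S)\ge-\beta$ by~\eqref{eq:trivial}. This proves claim~\eqref{it:star}.
\end{proof}

\section{Applications}\label{sec:appl}

We spell out the results in three settings. All statements about random channels in this section hold with probability tending to one as the dimensions grow.

\subsection{Two uses}

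Let $k=\lceil b^\kappa\rceil$ with $\sqrt2<\kappa<2$, and let $a=\lfloor\tau bk\rfloor$ with
\begin{equation*}
1-\frac1{\sqrt2}<\tau\le1-\frac1\kappa\,.
\end{equation*}
Claims~\eqref{it:one} and~\eqref{it:chain} of Theorem~\ref{thm:main} give
\begin{equation*}
Q^{(1)}(\Phi)\le C\qquad\text{and}\qquad Q^{(1)}(\Phi\otimes\Phi)\ge\bigl(1-2(1-\tau)^2\bigr)(2-\kappa)\log b-C\,,
\end{equation*}
and the coefficient of $\log b$ is positive. The choice $\kappa=\frac53$ and $\tau=\frac25$ yields~\eqref{eq:example}.

Proposition~\ref{prop:cut} does not require the two channels to be related. The same lower bound therefore holds for two independent Haar-random channels. It also holds for a channel and its complex conjugate, because conjugation preserves the norms in Definition~\ref{def:scr}.

\subsection{Random unitaries with a few clean qubits}

Apply a Haar-random unitary to $N$ qubits, of which $j$ are initialized to $|0\rangle$ and the other $N-j$ form the input. The receiver obtains some of the output qubits, and the rest are discarded. The unitary is drawn once and is known to both parties. This is a Haar-random channel with $t=2^{-j}$.

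Suppose that there is one clean qubit and that the receiver obtains $N/3$ qubits. Then $\beta=\delta=N/3$, and claims~\eqref{it:one} and~\eqref{it:star} give
\begin{equation*}
Q^{(1)}(\Phi)\le\log N+C\qquad\text{and}\qquad Q^{(1)}(\Phi^{\otimes3})\ge\frac N{12}-C\,.
\end{equation*}
Suppose instead that there are two clean qubits and that the receiver obtains $3N/7$ qubits. Then $\beta=3N/7$ and $\delta=N/7$, and claims~\eqref{it:one} and~\eqref{it:chain} give
\begin{equation*}
Q^{(1)}(\Phi)\le C\qquad\text{and}\qquad Q^{(1)}(\Phi^{\otimes3})\ge\frac{5N}{224}-C\,.
\end{equation*}
In both cases the channel transmits a constant fraction of its input qubits, although the single-use coherent information accounts for a vanishing fraction only.

\subsection{One-way entanglement distillation}

Let $\omega$ be the normalized Choi state of $\Phi$. Its distillable entanglement with classical communication towards the holder of $B$ is
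\begin{equation*}
D_\to(\omega)=\sup_{m\ge1}\frac1mD^{(1)}_\to(\omega^{\otimes m})\,,
\end{equation*}
where $D^{(1)}_\to$ is the largest average coherent information after an instrument on the sender's side~\cite{DW05}. One Kraus operator per outcome suffices. For a Choi state this means that $D^{(1)}_\to(\omega)$ is the supremum of $\sum_xp_x\Ic(\rho_x,\Phi)$ over all ensembles whose average is the maximally mixed input. By Carath\'eodory's theorem, continuous ensembles give the same supremum.

Hayden, Leung and Winter~\cite{HLW06} showed that one-copy distillation can be very poor for random states. For the present ensemble, regularization changes the answer at leading order.

\begin{myprop}
Under the assumptions of Corollary~\ref{cor:gap}, and with the same probability, the Choi state satisfies $D^{(1)}_\to(\omega)\le C$ and $D_\to(\omega)\ge c\log b$.
\end{myprop}
\begin{proof}
The first bound follows from $D^{(1)}_\to(\omega)\le Q^{(1)}(\Phi)$. By~\eqref{eq:average}, the inputs constructed in the proof of Proposition~\ref{prop:cut}, weighted by $\norm\phi^2$, form an ensemble whose average is maximally mixed. The left-hand side of~\eqref{eq:weighted} is thus at most $D^{(1)}_\to(\omega^{\otimes m})$. Claims~\eqref{it:chain} and~\eqref{it:star} of Theorem~\ref{thm:main} therefore hold for this quantity as well, and we conclude as in Corollary~\ref{cor:gap}.
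\end{proof}

\section{Discussion}\label{sec:disc}

Approximate degradability limits the gap between capacity and coherent information to a multiple of $\varepsilon\log|E|$, up to dimension-independent terms~\cite{SSWR}. We have seen that a gap of order $\log|E|$ needs no special structure in the channel. In a range of dimensions it is present for all but an exponentially small fraction of channels, and a bounded number of uses reveals it. The inputs that do so are products of maximally entangled states, rotated locally and projected onto the input space.

Several questions remain open. We have determined the order of $Q$ in this range, but not the coefficient of $\log b$. Nor do we know the value of $t$ at which $Q$ becomes extensive. Proposition~\ref{prop:cut} turns the search for better lower bounds into a question about cuts, and the chain and the star need not be optimal.

Our upper bound concerns a single use. The chain becomes longer as $\kappa\to1$, which suggests that typical channels may need arbitrarily many uses to show an extensive rate. We have not proved this. It would require a version of Lemma~\ref{lem:uniform} for tensor powers, where the number of parameters is too large for our net argument.

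Finally, the ratio $t$ is bounded away from zero throughout, so the input is much larger than the output. Our results say nothing about channels with equal input and output dimension. We have also made no attempt to estimate the additive constants, and it would be interesting to know the smallest dimensions in which the effect appears.

\appendix

\section{Random subspaces are scrambling}\label{app:scr}

\begin{proof}[Proof of Lemma~\ref{lem:scr}]
Let $n:=bk$, and let $G$ be an $n\times a$ matrix of independent standard complex Gaussian variables. The projector $P$ onto its range is Haar-distributed. By unitary invariance, $\Ex[GG^\dagger|P]$ is a multiple of $P$, and the factor does not depend on $P$. Taking traces shows that it equals $n$. Since $\Ex\,GG^\dagger=a\1$,
\begin{equation*}
P-t\1=\frac1n\Ex\bigl[GG^\dagger-G'G'^\dagger\,\big|\,P\bigr]\,,
\end{equation*}
where $G'$ is an independent copy of $G$. The matrices $G_\pm:=(G\pm G')/\sqrt2$ are again independent copies of $G$, and $GG^\dagger-G'G'^\dagger=G_+G_-^\dagger+G_-G_+^\dagger$. With $M:=G_+G_-^\dagger$, Jensen's inequality gives for every norm $\nu$
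\begin{equation}\label{eq:decouple}
\Ex\,\nu(P-t\1)^4\le\frac{16}{n^4}\,\Ex\,\nu(M)^4\,.
\end{equation}

The entries of $M$ are $M_{xe,x'e'}=\sum_{s=1}^a(G_+)_{xe,s}\overline{(G_-)_{x'e',s}}$. For any rearrangement of $M$, the fourth power of the Schatten $4$-norm is a sum of products of four entries. The first and second of these share a row index, as do the third and fourth. The first and fourth share a column index, as do the second and third. In Wick's formula, each of $G_+$ and $G_-$ is paired either along the rows or along the columns. The indices $s$ contribute $a^2$ if the two pairings agree, and $a$ otherwise.

For both rearrangements, the indices $(x,e)$ contribute $b^2k$ if $G_+$ is paired along the rows and $bk^2$ if it is paired along the columns. For $M^\sharp$ the same holds for $(x',e')$ and $G_-$, while for $M^\Gamma$ the two values are exchanged. Using $a\le n$ and $b\le k$, we obtain
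\begin{align*}
\Ex\,\lVert M^\sharp\rVert_4^4&=a^2(b^4k^2+b^2k^4)+2ab^3k^3\le4n^4k^2\,,\\
\Ex\norm{M^\Gamma}_4^4&=2a^2b^3k^3+a(b^4k^2+b^2k^4)\le4n^4bk\,.
\end{align*}
By~\eqref{eq:decouple}, the expectations of $\lVert(P-t\1)^\sharp\rVert_4$ and $\norm{(P-t\1)^\Gamma}_4$ are at most $3k^{1/2}$ and $3(bk)^{1/4}$, respectively. Both are $1$-Lipschitz functions of $P$, because rearranging entries preserves $\norm{\cdot}_2$. By Lemma~\ref{lem:conc}, there is an absolute constant $C$ such that each of them exceeds its mean by $C$ with probability at most $\frac12e^{-k}$. The assertion follows with $K=(3+C)^4$.
\end{proof}

\section{Entropy of a superposition}\label{app:sup}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Write $w(J):=\sum_{s\in J}w_s$, and let $\omega$ be the reduced state of $\phi/\norm\phi$ on $X$. We will use that $\norm\phi^2\ge1-\eta$, and that $(y+\eta)/(1-\eta)\le y+4\eta$ for $y\in[0,1]$.

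We first prove part~\eqref{it:rank}. Order the terms such that $h_1\le\dots\le h_N$. Let $\Pi_j$ be the projector onto the span of the supports of $\omega_1,\dots,\omega_j$, and let $\Pi_0:=0$. The rank of $\Pi_j$ is at most $N2^{h_j}$. Since $\1-\Pi_j$ annihilates $\phi_1,\dots,\phi_j$, assumption~\eqref{eq:eta} gives
\begin{equation}\label{eq:tails}
\tr[\omega(\1-\Pi_j)]\le w(\{j+1,\dots,N\})+4\eta\,.
\end{equation}
The numbers $q_j:=\tr[\omega(\Pi_j-\Pi_{j-1})]$ add up to one. Pinching with the projectors $\Pi_j-\Pi_{j-1}$ does not decrease the entropy, so
\begin{align*}
H(\omega)&\le\log N+\sum_jq_j\log(N2^{h_j})\\
&=2\log N+h_1+\sum_{j<N}(h_{j+1}-h_j)\tr[\omega(\1-\Pi_j)]\,.
\end{align*}
By~\eqref{eq:tails} this is at most $2\log N+\sum_sw_sh_s+4\eta L$.

We next prove part~\eqref{it:purity}. For $x\ge0$, let $\Pi_x$ be the spectral projector of $\omega$ onto the eigenvalues that are at least $2^{-x}$. Its rank is at most $2^x$, and
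\begin{equation}\label{eq:layer}
H(\omega)=\int_0^\infty\bigl(1-\tr[\omega\Pi_x]\bigr)\,dx\,.
\end{equation}
By the Cauchy--Schwarz inequality, $\norm{\Pi_x\phi_s}^2=\tr[\omega_s\Pi_x]\le2^{(x-h_s)/2}$. Put
\begin{equation*}
J_x:=\{s:h_s\le x\}\qquad\text{and}\qquad y(x):=\sum_{s\notin J_x}2^{(x-h_s)/4}\le N\,.
\end{equation*}
The triangle inequality and~\eqref{eq:eta} give $\norm{\Pi_x\phi}\le\sqrt{w(J_x)+\eta}+y(x)$, and therefore
\begin{equation*}
\tr[\omega\Pi_x]\le w(J_x)+4\eta+2(N+3)y(x)\,.
\end{equation*}
We restrict the integral in~\eqref{eq:layer} to $[0,L]$ and insert this bound. Since
\begin{equation*}
\int_0^L\bigl(1-w(J_x)\bigr)\,dx=\sum_sw_s\max\{h_s,0\}\qquad\text{and}\qquad\int_0^Ly(x)\,dx\le\frac{4N}{\ln2}\,,
\end{equation*}
the assertion follows.
\end{proof}

\end{document}
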